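# Comparing Delay Distributions under Stochastic Execution Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Lengthening a constant execution delay can only lower the optimal value of a Markov decision process (MDP). Under random delays, actions are overwritten and repeated, and it is less clear what a "longer" delay is. We ask when one delay distribution is at least as good as another in every stochastic execution-delay MDP of Valensi et al. (2024). Being stochastically shorter is not enough: any two distinct distributions with the same maximal delay are incomparable. The answer is governed by the dispersive order. Call a map of delay values a *compression* if it fixes zero and has increments 0 or 1. We prove that compressing the delay never hurts. Conversely, a universally better distribution on $\{0,\dots,M\}$ lies within Lévy distance $2/\sqrt M$ of a compression of the worse one, after rescaling by $M$, and this rate is sharp. When the latter condition fails, the second distribution has value near 1 in some MDP where the first has value near 0. For smooth real-valued delays under a fast clock, we obtain a criterion that is exact apart from its equality case: the gap between the two quantile functions must be nonnegative and nondecreasing.

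## 1 Introduction

A policy that runs remotely sends its actions through a network, and each of them reaches the actuator after a random time. Valensi et al. (2024) formalized this situation as a stochastic execution-delay MDP (SED-MDP). The agent sees the delay of its next action before choosing that action, and the actuator executes the most recently decided action among those it has received. An action can therefore be overtaken and never executed, or be executed several times.

Designers often choose the network as well as the policy. For constant delays the choice is easy, because an agent with a short delay can imitate one with a long delay by ignoring its latest observations. In a SED-MDP this argument fails. The delays determine how old the agent's information is, and they also determine when the executed action is allowed to change. Fresher information does not make up for an actuator that cannot move at the required moment.

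This leads to our question: *for which pairs of delay distributions is the first at least as good as the second in every MDP?*

Our contributions are the following.

1. We give an equivalent description of a SED-MDP from the actuator's side, driven by a one-line recursion (Section 4).
2. We prove that compressing the delay never lowers the optimal value, and that no other map of delay values has this property (Theorem 5.1 and Corollary 5.5).
3. We prove that every universally better distribution is close to a compression of the worse one. The bound needs no regularity and is sharp up to a constant (Theorems 5.3 and 5.6).
4. We deduce a criterion for real-valued delays (Theorem 6.2). We also show that the usual stochastic order becomes the right one once the actuator no longer has to repeat actions (Proposition 6.3).

## 2 Related work

The closest result is due to Liotet (2023), who proves that the optimal return is nonincreasing in a constant delay. That thesis also examines the effect of the delay distribution, but in a different model, where one action influences several transitions. Katsikopoulos & Engelbrecht (2003) and Sintes et al. (2026) establish the equivalence of constant execution and observation delays. Lemma 4.2 is a counterpart for the overwriting rule of Bouteiller et al. (2021) and Valensi et al. (2024). In networked control, it is known from examples that a small random delay can do more harm than a larger constant one (Pan et al., 2011). None of these works determines which random delays are better than which.

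The age-of-information literature measures the freshness of out-of-order updates. There, the one-time law of the age is standard (see, e.g., Inoie & Inoue, 2025). We need the law of the whole process, given in Lemma 4.1, which is elementary and may be folklore. Talak & Modiano (2019) show that, at a fixed mean, heavy-tailed delays asymptotically minimize the average age. Dispersion thus helps by their measure, whereas it obstructs dominance in ours.

Comparing two information structures over all decision problems is the idea of Blackwell (1953). The dispersive order is studied by Bickel & Lehmann (1979) and Shaked & Shanthikumar (2007, Section 3.B), and Lehmann (1988) used it to compare location experiments. It arises here for a different reason, since the agent observes the delays. Comparing atoms at equal quantiles, as in Theorem 6.1, is in the spirit of the discrete dispersive order of Eberl & Klar (2025).

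Three proof devices are borrowed: the Lipschitz extension formula of McShane (1934), timed random challenges (Brands & Chaum, 1993), and the construction of a coupling by tracking a conditional law (Diaconis & Fill, 1990).

## 3 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\mu,\gamma)$ be a finite discounted MDP with rewards in $[0,1]$ and a default action $\bar a$. A *delay distribution* $\zeta$ is a finitely supported law on $\mathbb N=\{0,1,\dots\}$. We write $M$ for the maximum of its support and $G(j):=\zeta([j,\infty))$, $j\in\mathbb Z$, for its tail. Primed symbols always refer to a second distribution $\zeta'$.

The delays $z_0,z_1,\dots$ are i.i.d. with law $\zeta$ and independent of the MDP's noise. At time $t$, the agent decides $a_t=\pi_t(s_{0:t},z_{0:t},\omega)$, where $\omega$ is an independent seed. This covers all history-dependent randomized policies. The effective decision time is
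$$\tau_t:=\max\{u\in\{0,\dots,t\}:\ u+z_u\le t\},$$
with $\tau_t=-1$ if the set is empty. The executed action is $b_t:=a_{\tau_t}$, where $a_{-1}:=\bar a$, and $s_{t+1}\sim P(\cdot\mid s_t,b_t)$.

This is the SED-MDP of Valensi et al. (2024) with a constant default queue. We keep the queue constant because a varying one would give the slower system a free script for its first steps. The optimal value is
$$v^*_\zeta:=\sup_\pi\ (1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t r(s_t,b_t)\in[0,1].$$

We say that $\zeta$ *dominates* $\zeta'$, written $\zeta\succeq\zeta'$, if $v^*_\zeta\ge v^*_{\zeta'}$ in every MDP. We say that $\zeta'$ *overwhelms* $\zeta$ if, for every $\varepsilon>0$, some MDP has $v^*_{\zeta'}\ge1-\varepsilon$ and $v^*_\zeta\le\varepsilon$. This is the strongest possible failure of $\zeta\succeq\zeta'$.

A *compression* is a map $\theta:\mathbb N\to\mathbb N$ with $\theta(0)=0$ and $\theta(k+1)-\theta(k)\in\{0,1\}$. Both the remaining delay $\theta(k)$ and the time saved $k-\theta(k)$ are then nondecreasing. Examples are $\min(k,c)$, $(k-c)^+$ and $\lfloor k/2\rfloor$. We write $\theta_*\zeta'$ for the image of $\zeta'$ under $\theta$.

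## 4 The SED-MDP seen from the actuator

We first describe the age of the executed action, then rewrite the decision problem in terms of it. The following example shows why comparing two systems action by action does not work.

**Example.** Suppose that every delay is halved.

| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| slow delay $z'_t$ | 2 | 4 | 4 | 4 |
| slow arrival time | 2 | 5 | 6 | 7 |
| fast delay $z_t$ | 1 | 2 | 2 | 2 |
| fast arrival time | 1 | 3 | 4 | 5 |

The slow system can change its executed action at time 2. The fast system has to repeat the action of time 1.

### 4.1 Age of the executed action

Define the *age* $\Delta_t:=t-\tau_t$, so that $\Delta_{-1}=0$. We call $t$ a *refresh* if $\tau_t>\tau_{t-1}$. The next two lemmas are proved in Appendix A.1.

**Lemma 4.1.** *The age process has the law of the Markov chain*
$$\Delta_t=\min(\Delta_{t-1}+1,\ X_t),\qquad X_0,X_1,\dots\ \text{i.i.d. with law }\zeta.\tag{1}$$
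*In this chain, $t$ is a refresh exactly when $X_t\le\Delta_{t-1}$.*

The variables $X_t$ have the same law as the delays, but they are attached to execution times instead of decision times.

### 4.2 Actuator policies

An *actuator policy* is driven by chain (1), with $\tau_t=t-\Delta_t$. At a refresh it executes $b_t=\phi_t(X_{0:t},s_{0:\tau_t},\omega)$. At all other times it executes $b_t=b_{t-1}$, starting from $b_{-1}=\bar a$.

**Lemma 4.2.** *SED-MDP policies and actuator policies generate the same set of laws of $(s_t,b_t)_{t\ge0}$. This set is unchanged if $\phi_t$ receives $\tau_{0:t}$ in place of $X_{0:t}$.*

An *emulation* of $\zeta'$ by $\zeta$ is a process $\Delta'$, with $\Delta'_t$ a function of $(X_{0:t},\omega)$, such that:

- $\Delta'$ has the law of the age process of $\zeta'$;
- $\Delta'_t\ge\Delta_t$ for all $t$;
- every refresh of $\Delta'$ is a refresh of $\Delta$.

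If an emulation exists, then $\zeta\succeq\zeta'$. Indeed, take any actuator policy for $\zeta'$, written in terms of $\tau'$, and run it on the emulated ages with an independent seed. The states it needs are available because $\tau'_t\le\tau_t$. It changes the executed action only at refreshes of $\Delta$. It is therefore an actuator policy for $\zeta$, with the same trajectory law.

## 5 Comparing delay distributions

### 5.1 Compression is sufficient

**Theorem 5.1.** *For every compression $\theta$ and every $\zeta'$, we have $\theta_*\zeta'\succeq\zeta'$.*

The proof, in Appendix A.2, applies $\theta$ to the variables of recursion (1). In the example, the fast agent thus imitates a different realization of the slow network, one that has the correct law.

### 5.2 Compression is nearly necessary

The converse rests on two tests, analyzed in Appendix A.3. One asks the agent to report a recent random bit. The other asks it to switch from "go" to "stop", and scores the timing of the switch.

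**Lemma 5.2.** *Suppose that $\zeta'$ does not overwhelm $\zeta$. Then $G\le G'$. Moreover, for all integers $1\le j_1\le j\le j_2\le M$ and $d$ with $0\le j+d\le M'$,*
$$\prod_{i=j_1}^{j}\frac{G(i)}{G'(i+d)}\ +\ \prod_{i=j}^{j_2}\frac{G'(i+d+1)}{G(i)}\ \ge\ 1.\tag{2}$$
*If (2) fails, then $\zeta'$ overwhelms $\zeta$ already in deterministic MDPs with two actions.*

Our main result recovers a compression from these inequalities. Its proof is in Appendix A.4.

**Theorem 5.3.** *Suppose that $\zeta\succeq\zeta'$, or merely that $\zeta'$ does not overwhelm $\zeta$. Then for every integer $L\ge1$ there is a compression $\theta$ such that the tail $\hat G$ of $\theta_*\zeta'$ satisfies*
$$2^{-1/L}\,G(j+2L-2)\ \le\ \hat G(j)\ \le\ 2^{1/L}\,G(j)\qquad\text{for all }j.\tag{3}$$

The constants do not depend on either distribution. With $L=1$, a single compression matches all tail probabilities of $\zeta$ within a factor of two. With $L=\lceil\sqrt M\rceil$, the tails agree up to a shift of $2\sqrt M$ steps and an additive error of $1/\sqrt M$. After dividing delays by $M$, the Lévy distance between $\zeta$ and $\theta_*\zeta'$ is thus at most $2/\sqrt M$.

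Two exact statements follow (Appendix A.5).

**Corollary 5.4.** *Two distinct delay distributions with the same maximal delay overwhelm each other.*

**Corollary 5.5.** *A map $\psi:\mathbb N\to\mathbb N$ satisfies $\psi_*\zeta'\succeq\zeta'$ for all $\zeta'$ if and only if it is a compression.*

Hence no change to a network is safe for all tasks unless it lowers the worst-case delay.

### 5.3 Sharpness

The error in (3) cannot be removed. An agent can gain some room by keeping its true age hidden from the process it emulates. We construct such emulations in Appendix A.6 and prove the following in Appendix A.7.

**Theorem 5.6.** *Let $J\ge1$ and $\eta=1/(2J)$. The uniform law on $\{0,J\}$ dominates the law with masses $\frac{1-\eta}2,\ \eta,\ \frac{1-\eta}2$ at $0,\ J,\ 2J$. Consequently, the constant $2^{1/L}$ in (3) cannot be replaced by any number below $1+\frac1{4L-2}$.*

In this example $G=\frac12$ on $\{1,\dots,J\}$, while the tail of any compression of $\zeta'$ stays at distance at least $1/(4J)$ from $\frac12$. Taking $J=\lfloor\sqrt M\rfloor$ shows that the rate $M^{-1/2}$ is optimal among distributions on $\{0,\dots,M\}$.

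## 6 Continuous delays and buffered actuators

**A criterion on atoms.** Rounding two real-valued delays seldom produces an exact compression, so we need a more flexible sufficient condition. Partition $(0,1]$ into the cells $I_j:=(G(j+1),G(j)]$, and likewise into the cells $I'_k$.

**Theorem 6.1.** *Suppose that the support of $\zeta$ is an interval, that $G\le G'$, and that:*

- **(D1)** *$\zeta'(k)\le\zeta(j)$ whenever $I'_k$ meets $I_j$;*
- **(D2)** *$\zeta'(k)+xy/G(j)\le\min\{\zeta(j-1),\zeta(j)\}$ whenever $I'_k$ meets $I_j$ and $I_{j-1}$ in lengths $x>0$ and $y>0$.*

*Then $\zeta\succeq\zeta'$. Both conditions hold if $\zeta'(k)\le\frac45\zeta(j)$ whenever the cells meet. They also hold for the uniform laws on $\{0,\dots,M\}$ and $\{0,\dots,M'\}$ with $M<M'$.*

**Fast clocks.** Let $Z,Z'$ be bounded nonnegative delays with quantile functions $Q_Z,Q_{Z'}$. With $n$ decisions per unit of time, let $\zeta_n$ and $\zeta'_n$ be the laws of $\lfloor nZ\rfloor$ and $\lfloor nZ'\rfloor$.

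**Theorem 6.2.**

1. *If $Q_{Z'}-Q_Z$ is not both nonnegative and nondecreasing on $(0,1)$, then $\zeta'_n$ overwhelms $\zeta_n$ for all large $n$.*
2. *Suppose that $Z$ and $Z'$ are supported on closed intervals with integer endpoints and have continuous positive densities there. If $Q_{Z'}-Q_Z$ is nonnegative and has a strictly positive derivative on $[0,1]$, then $\zeta_n\succeq\zeta'_n$ for all large $n$.*

Nonnegativity of the gap is the usual stochastic order, and its monotonicity is the dispersive order. Both theorems are proved in Appendix A.8.

**Buffered actuators.** Suppose instead that each decision is a plan $(a_u(t))_{t\ge u}$, and that the actuator executes $a_{\tau_t}(t)$, or $\bar a$ before the first arrival. Plans can still be overtaken, but repetition is no longer forced. The dispersive condition then disappears (Appendix A.9).

**Proposition 6.3.** *With plans, $\zeta$ dominates $\zeta'$ if and only if $G\le G'$.*

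## 7 Discussion

Up to an error whose order we determined, a network is better for every task when it is both faster and less dispersed. A reaction test and a two-action timing test already force this conclusion. The dispersion requirement comes entirely from the repetition of actions, so it can be removed at the actuator.

We do not give a closed-form criterion for every fixed pair of discrete distributions, and Theorem 5.6 shows that some dominating pairs are not compressions. The MDPs that witness failures are worst-case constructions with long horizons, so the loss on a given task may be small. Finally, we used independent observed delays, as in the definition of a SED-MDP. The comparison remains open for unobserved delays and for dependent ones, such as the random walk in the experiments of Valensi et al. (2024).

## Appendix A: Proofs

### A.1 Proof of Lemmas 4.1 and 4.2

Fix a value $\sigma_{0:t}$ of $\tau_{0:t}$ that has positive probability. For $0\le u\le\sigma_t$, put $E_u:=\min\{t':\sigma_{t'}\ge u\}$. The event $\{\tau_{0:t}=\sigma_{0:t}\}$ is the intersection, over $u\ge0$, of the constraints
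$$\begin{cases}u+z_u=E_u&\text{if }u\in\{\sigma_0,\dots,\sigma_t\},\\ u+z_u\ge E_u&\text{for the other }u\le\sigma_t,\\ u+z_u>t&\text{if }u>\sigma_t.\end{cases}\tag{4}$$
Indeed, (4) says exactly that at each time $t'\le t$, decision $\sigma_{t'}$ has arrived (if $\sigma_{t'}\ge0$) and no later decision has. Each constraint involves one delay. The delays are therefore conditionally independent given $\tau_{0:t}$.

*Proof of Lemma 4.1.* Condition on $\tau_{0:t}$. For $0\le i\le\Delta_t$, the only constraint on $z_{t+1-i}$ is $z_{t+1-i}\ge i$. For $1\le j\le\Delta_t+1$, we have $\Delta_{t+1}\ge j$ exactly when $z_{t+1-i}>i$ for all $0\le i<j$. This has conditional probability
$$\prod_{i=0}^{j-1}\frac{G(i+1)}{G(i)}=G(j).$$
Since also $\Delta_{t+1}\le\Delta_t+1$, the transition law is that of (1). The same computation covers $t=-1$. Finally, a refresh means $\Delta_t\le\Delta_{t-1}$, which in (1) is $X_t\le\Delta_{t-1}$. ∎

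*Proof of Lemma 4.2.* Given the whole age path, the $X_t$ are independent. At a refresh, $X_t=\Delta_t$. Otherwise, $X_t$ has law $\zeta$ conditioned on $[\Delta_t,\infty)$. A policy that sees $\tau_{0:t}$ can thus resample $X_{0:t}$ from its seed, with the correct joint law. This proves the second statement, and we now use policies of the form $\phi_t(\tau_{0:t},s_{0:\tau_t},\omega)$.

Given such a policy, a SED-MDP agent acts as follows at time $u$. It sets $e=u+z_u$ and computes from $z_{0:u}$ the path $\hat\tau_{0:e}$ that results if no later decision arrives by time $e$. It then decides $a_u=\phi_e(\hat\tau_{0:e},s_{0:u},\omega)$. If this decision is ever executed, then no later one arrives by time $e$. In that case $\hat\tau_{0:e}=\tau_{0:e}$, and $e$ is a refresh with $\tau_e=u$. So the executed actions are those of $\phi$.

Conversely, let $\pi$ be a SED-MDP policy. At time $E_u$, an actuator policy knows which of the first two constraints in (4) applies to $u$. It draws $\tilde z_u$ from $\zeta$ conditioned on that constraint, using fresh randomness. By conditional independence, $(\tau,\tilde z)$ has the law of $(\tau,z)$. Moreover, $\tilde z_{0:\tau_t}$ is available at time $t$. Executing $\pi_{\tau_t}(s_{0:\tau_t},\tilde z_{0:\tau_t},\omega)$ at each refresh reproduces the trajectory law of $\pi$. ∎

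### A.2 Proof of Theorem 5.1

Let $\zeta=\theta_*\zeta'$. On seeing $X_t$, draw $X'_t$ from $\zeta'$ conditioned on $\theta(X'_t)=X_t$. The $X'_t$ are i.i.d. with law $\zeta'$. Hence $\Delta'_t:=\min(\Delta'_{t-1}+1,X'_t)$, started from $\Delta'_{-1}=0$, has the required law. We claim that
$$\theta(\Delta'_t)\le\Delta_t\le\Delta'_t.$$
This holds at $t=-1$. The right inequality is preserved because $X_t\le X'_t$. The left one is preserved because
$$\theta(\Delta'_t)=\min\{\theta(\Delta'_{t-1}+1),\theta(X'_t)\}\le\min\{\Delta_{t-1}+1,X_t\}=\Delta_t.$$
If $t$ is a refresh of $\Delta'$, then $X_t=\theta(X'_t)\le\theta(\Delta'_{t-1})\le\Delta_{t-1}$, so $t$ is a refresh of $\Delta$. Thus $\Delta'$ is an emulation. ∎

### A.3 Proof of Lemma 5.2

**Repeating a test.** A *test* is a finite controlled process of fixed length that ends with a score $Y$. Suppose there are constants $c<c'$ such that, conditionally on everything before the test starts:

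- every policy has mean score at most $c$ under $\zeta$;
- some fixed rule has mean score at least $c'$ under $\zeta'$.

Build an MDP that runs $N$ copies of the test in sequence, stores the total score in its state and pays nothing meanwhile. It then enters an absorbing state, whose reward is 1 if the average score exceeds $(c+c')/2$ and 0 otherwise.

By the Azuma–Hoeffding inequality, as $N\to\infty$ the probability of reward 1 tends to 0 under $\zeta$, uniformly over policies. It tends to 1 under $\zeta'$ with the fixed rule. Choosing $N$ large and then $\gamma$ close to 1 shows that $\zeta'$ overwhelms $\zeta$.

Below, time is counted from the start of the test. We analyze $\zeta$ through actuator policies and $\zeta'$ in the original model.

**Reaction test.** Suppose that $G(j)>G'(j)$ for some $j\ge1$. At each time $t$, the state displays a fresh fair bit $\xi_t$ and retains the earlier bits. The actions are $0$, $1$ and "pass". Let $K=M'+j$, and consider the window $[K,K+n)$. At the first time $t$ in the window with $b_t\ne$ pass, the score is set to $+1$ if $b_t=\xi_{t-j+1}$ and to $-1$ otherwise. If there is no such time, the score is 0.

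Under $\zeta$, with probability $G(j)^{n+j}$ we have $X_t\ge j$ throughout $[K-j,K+n)$. By (1), $\Delta_t\ge j$ then holds throughout the window. Given such an $X$, the actions executed up to a time $t$ in the window depend only on the seed and on bits of index at most $t-j$. The conditional mean score is therefore 0. Hence
$$\mathbb EY\le1-G(j)^{n+j}.$$

Under $\zeta'$, decide $\xi_{u+z_u-j+1}$ at each time $u$ in the window with $z_u<j$, and pass at all other times. That bit has already been displayed. Since $K\ge M'$, all actions executed in the window were decided within the test. The first guess to be executed is executed at its arrival time, so it is correct.

If $z_u<j$ for some $u\in[K,K+n-j]$, then the action executed at time $u+z_u$ was decided at or after $u$ and has delay below $j$. It is therefore a guess. Hence
$$\mathbb EY\ge1-G'(j)^{n-j+1},$$
which exceeds the previous bound for large $n$.

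**Timing test.** Put $k=j+d$, $p=j-j_1+1$, $q=j_2-j+1$, $t=p+M'$, and
$$\alpha=\prod_{i=j_1}^{j}G(i),\qquad\beta=\prod_{i=j}^{j_2}G(i)>0.$$
The actions are "go" and "stop". Define the events
$$B=\{b_{t-p}=\text{go}\},\qquad C=B\cap\{b_t=\text{go}\},\qquad D=C\cap\{b_{t+q}=\text{go}\},$$
and the score $Y=\mathbf 1_C-\alpha\mathbf 1_B-\beta^{-1}\mathbf 1_D$. This test is deterministic.

Under $\zeta$, the event $\Delta_t\ge j$ forces $X_{t-i}\ge j-i$ for $0\le i<p$. These variables are independent of $B$, so
$$\mathbb P(C,\ \Delta_t\ge j)\le\alpha\,\mathbb P(B).$$
If $\Delta_t<j$ and $X_{t+i}\ge j+i-1$ for $1\le i\le q$, then there is no refresh in $(t,t+q]$. These variables are independent of $(C,\Delta_t)$, so
$$\mathbb P(D)\ge\beta\,\mathbb P(C,\ \Delta_t<j).$$
Together the two bounds give $\mathbb EY\le0$.

Under $\zeta'$, decide "go" up to time $t-k$ and "stop" afterwards. Let $\Gamma(m)=\prod_{i=1}^mG'(i)$, with $\Gamma(m)=1$ for $m\le0$. At a time $t'\ge M'$, "go" is executed exactly when no decision from $(t-k,t']$ has arrived. These events decrease with $t'$ and have probability $\Gamma(t'-t+k)$. Thus
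$$\mathbb EY=\Gamma(k)-\alpha\Gamma(k-p)-\beta^{-1}\Gamma(k+q)=\Gamma(k)(1-\Sigma),$$
where $\Sigma$ is the left side of (2). As $\Gamma(k)>0$, the mean score is positive whenever (2) fails.

In both tests, the bounds use only randomness generated during the test. They therefore hold conditionally on the past, and repetition applies. ∎

### A.4 Proof of Theorem 5.3

Put $\lambda=2^{1/L}$ and $\ell=2L-2$. For $0\le k\le M'$, define
$$h(k):=\max\{j:\lambda G(j)\ge G'(k)\},\qquad g(k):=\sup\{j:G(j)>\lambda G'(k+1)\},$$
with $\sup\emptyset=-\infty$. Then $0\le h(k)\le M$ and $g(k)\le M$. Since $G\le G'$, we also have $g(k)\le k$.

**Step 1.** We claim that for all $0\le k_1,k_2\le M'$,
$$g(k_2)-\ell\ \le\ h(k_1)+(k_2-k_1)^+.\tag{5}$$
If $k_2<k_1$, then $G(j)>\lambda G'(k_2+1)$ implies $\lambda G(j)\ge G'(k_1)$. So $g(k_2)\le h(k_1)$.

Now let $k_1\le k_2$, and suppose that (5) fails. Set
$$j_1=h(k_1)+1,\qquad m_1=j_1+L-1,\qquad m_2=m_1+k_2-k_1,\qquad j_2=m_2+L-1,$$
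and $d=k_1-m_1=k_2-m_2$. The failure of (5) gives $j_2\le g(k_2)\le M$. For $m_1\le j\le m_2$, we have $j+d\in[k_1,k_2]$, so (2) applies. Write its two products as $A_j$ and $B_j$, and note that $A_j>0$.

For $j_1\le i\le m_1$, we have $\lambda G(i)<G'(k_1)\le G'(i+d)$. Hence $A_{m_1}<\lambda^{-L}=\frac12$.

For $m_2\le i\le j_2$, we have $G(i)>\lambda G'(k_2+1)\ge\lambda G'(i+d+1)$. Hence $B_{m_2}<\frac12$.

Choose $j\in[m_1,m_2]$ that minimizes $A_j$. Then $A_j<\frac12$. Using $G(i)\ge G(i+1)$,
$$B_j=B_{m_2}\prod_{i=j}^{m_2-1}\frac{G'(i+d+1)}{G(i)}\le B_{m_2}\prod_{i=j}^{m_2-1}\frac{G'(i+1+d)}{G(i+1)}=B_{m_2}\frac{A_j}{A_{m_2}}<\frac12.$$
This contradicts (2) and proves (5).

**Step 2.** Define
$$\theta(k):=\min\Big\{k,\ \min_{0\le k_1\le M'}\big[h(k_1)+(k-k_1)^+\big]\Big\}.$$
This is a minimum of nonnegative integer functions with increments in $\{0,1\}$, and $\theta(0)=0$. So $\theta$ is a compression. By (5) and $g(k)\le k$,
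$$g(k)-\ell\le\theta(k)\le h(k)\qquad(0\le k\le M').$$

**Step 3.** For $j\le0$, (3) is trivial. For $j\ge1$, let $k$ be the least integer in $[0,M']$ with $\theta(k)\ge j$, or $k=M'+1$ if there is none. Then $k\ge1$ and $\hat G(j)=G'(k)$.

If $k\le M'$, then $j\le h(k)$, so $G'(k)\le\lambda G(j)$. This inequality is trivial if $k=M'+1$. Moreover, $g(k-1)\le\theta(k-1)+\ell<j+\ell$, so $G(j+\ell)\le\lambda G'(k)$. These are the two inequalities in (3). ∎

### A.5 Proof of Corollaries 5.4 and 5.5

For Corollary 5.4, let $M=M'\ge1$ and suppose that $\zeta'$ does not overwhelm $\zeta$. Apply (2) with $j_1=1$, $j=j_2=M$ and $d=0$. The second product vanishes, so $\prod_{i=1}^MG(i)\ge\prod_{i=1}^MG'(i)>0$. Together with $G\le G'$, this gives $\zeta=\zeta'$. The other direction is symmetric. ∎

For Corollary 5.5, sufficiency is Theorem 5.1. For necessity, take $\zeta'=\delta_0$. Then $G\le G'$ gives $\psi(0)=0$.

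Next suppose that $D:=|\psi(k+1)-\psi(k)|\ge1$. Let $\zeta'$ be supported on $\{k,k+1\}$, with mass $0.1$ on the point that has the larger image. The tail of $\psi_*\zeta'$ equals $0.1$ at $D$ values of $j$. By Theorem 5.3 with $L=1$, some compression has $\hat G(j)\in[0.05,0.2]$ at all of them. But for a compression of $\zeta'$, at most one $j$ has $\hat G(j)\in(0,1)$, and there $\hat G(j)=\zeta'(k+1)$. Hence $D=1$ and $\zeta'(k+1)=0.1$, which means that $\psi(k+1)=\psi(k)+1$. ∎

### A.6 Emulation with a hidden age

The next lemma is used for both Theorem 5.6 and Theorem 6.1.

**Lemma A.1.** *Let $(X,X')$ be a coupling of $\zeta$ and $\zeta'$ with $X\le X'$. Let $c_k(j)\in[0,1]$ be given for $0\le k\le M'$ and $0\le j\le M$, with $c_k(0)=1$ and with $c_0(j)=0$ for $j\ge1$. Suppose that for all $1\le j\le M$ and all $k$:*

- **(i)** $\zeta(j)c_k(j)\ge\mathbb P(X=j,X'\le k)$;
- **(ii)** $\zeta'(k)c_k(j)\le\mathbb P(X\ge j,X'=k)$;
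- **(iii)** $G'(k)c_k(j)\le G(j)c_{k-1}(j-1)-\mathbb P(X\ge j,X'<k)$, *if $k\ge1$.*

*Then there is an emulation of $\zeta'$ by $\zeta$.*

*Proof.* We construct $\Delta'$ step by step, maintaining the invariant
$$\mathbb P(\Delta_t\ge j\mid\Delta'_{0:t})\ge c_{\Delta'_t}(j)\qquad(0\le j\le M).$$
It holds at $t=-1$. Condition on a history $\Delta'_{0:t-1}$ of positive probability with $\Delta'_{t-1}=k$. Let $w(j)$ be the conditional probability that $\Delta_{t-1}\ge j$.

Since $X_t$ is independent of the past, the event that $t$ is a refresh with $X_t=j$ has conditional probability $\zeta(j)w(j)$. On this event, for each $m\le k$, set $\Delta'_t=m$ with probability
$$\frac{\mathbb P(X=j,X'=m)}{\zeta(j)w(j)}.$$
These probabilities sum to at most one, by (i) for $j\ge1$ and trivially for $j=0$. In all remaining cases, set $\Delta'_t=k+1$.

For $m\le k$, the conditional probability of $\{\Delta_t=j,\Delta'_t=m\}$ is now $\mathbb P(X=j,X'=m)$. Thus $\Delta'$ has the transitions of (1) for $\zeta'$. It refreshes only when $\Delta$ does. It stays above $\Delta$, because $X\le X'$ and $\Delta_t\le\Delta_{t-1}+1$.

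If $\Delta'_t=m\le k$, the invariant follows from (ii). For the remaining case, the conditional probability of $\{\Delta_t\ge j,\Delta'_t=k+1\}$ is
$$G(j)w(j-1)-\mathbb P(X\ge j,X'\le k).$$
If $k<M'$, dividing by $G'(k+1)$ and using (iii) gives the invariant. If $k=M'$, this case has probability zero. ∎

### A.7 Proof of Theorem 5.6

Let $(X,X')$ take the values $(0,0),(0,J),(J,J),(J,2J)$ with probabilities $\frac{1-\eta}2,\frac\eta2,\frac\eta2,\frac{1-\eta}2$. Note that
$$(1+\eta)^{-J}\ge(1-\eta)^J\ge\tfrac12.\tag{6}$$
For $0\le k<J$ and $0\le n\le J$, define
$$c_k(j)=(1+\eta)^{-j}\,\mathbf 1\{j\le k\},\qquad c_{J+n}(j)=1-\tfrac12(1-\eta)^{-n}\,\mathbf 1\{j>n\}.$$
These numbers lie in $[0,1]$ and have the required boundary values. We check the conditions of Lemma A.1.

- Condition (i) concerns only $j=J$. It requires $c_{2J}(J)=1$, which holds, and $c_{J+n}(J)\ge\eta$ for $n<J$. The latter reads $(1-\eta)^{n+1}\ge\frac12$ and follows from (6).
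- Condition (ii) concerns $k=0,J,2J$. It holds with equality, since there $c_k(j)=0,\frac12,1$ respectively for $j\ge1$.
- For $k\le J$, condition (iii) reads $(1+\eta)c_k(j)\le c_{k-1}(j-1)$. This is an equality for $k<J$, and follows from (6) for $k=J$. For $k>J$, it reads $1-c_{k-1}(j-1)\le(1-\eta)(1-c_k(j))$, which is an equality.

This proves dominance.

For the last statement, take $J=2L-1$, so that $G(1)=G(2L-1)=\frac12$. Every compression has $2\hat G(1)\in\{0,1-\eta,1+\eta,2\}$. If (3) holds at $j=1$ with $\lambda$ in place of $2^{1/L}$, then $2\hat G(1)\in[\lambda^{-1},\lambda]$. Hence $\lambda\ge1+\eta=1+\frac1{4L-2}$. ∎

### A.8 Proof of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* Let $U$ be uniform on $(0,1]$. Set $X=j$ if $U\in I_j$, and $X'=k$ if $U\in I'_k$. Then $X\le X'$. Let $m$ be the minimum of the support of $\zeta$, and define
$$c_k(j)=\begin{cases}\mathbf 1\{j\le k\}&\text{if }j\le m,\\ \mathbb P(X'\le k\mid X=j)&\text{if }j>m.\end{cases}$$
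Since $X\le X'$, we have $c_k(j)\ge\mathbb P(X'\le k\mid X=j)$ for all $j\ge m$. This gives (i), and the boundary values are as required.

For $1\le j\le m$, we have $X\ge j$ surely, so (ii) holds. Both sides of (iii) equal $G'(k)$ if $k\ge j$, and both vanish otherwise.

For $j>m$, there are three cases.

- If $G(j)\le G'(k+1)$, then $c_k(j)=0$ and $\mathbb P(X\ge j,X'<k)=0$. So (ii) and (iii) hold.
- If $G(j)\ge G'(k)$, then $c_{k-1}(j-1)=1$. The right sides of (ii) and (iii) equal $\zeta'(k)$ and $G'(k)$, so both hold.
- Otherwise $I'_k$ meets both $I_j$ and $I_{j-1}$. By (D1) it meets no other cell, so $\zeta'(k)=x+y$ and $G'(k)=G(j)+y$. Here $c_k(j)=x/\zeta(j)$, and (ii) follows from (D1).

It remains to check (iii) in the third case, where $\mathbb P(X\ge j,X'<k)=0$. With $\kappa=\min\{\zeta(j-1),\zeta(j)\}$, condition (D2) reads $(\kappa-y)G(j)\ge xG'(k)$. Therefore
$$G(j)c_{k-1}(j-1)\ge G(j)\Big(1-\frac y\kappa\Big)\ge\frac{xG'(k)}\kappa\ge G'(k)c_k(j).$$
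Lemma A.1 now gives $\zeta\succeq\zeta'$.

If $\zeta'(k)\le\frac45\kappa$, then $xy/G(j)\le\zeta'(k)^2/(4\kappa)\le\frac4{25}\kappa$, so (D2) holds.

For uniform laws, and for later use, we record an estimate. Fix $0<c<1$ and $\rho>0$, and let $(j,k)$ be as in (D2). Suppose that
$$\frac{\zeta(i)}{\rho},\ \frac{\zeta'(i')}{c\rho}\in[1-\delta,1+\delta]\qquad\text{for }j-1\le i\le M,\ \ k\le i'\le M',\tag{7}$$
where $c(1+\delta)<1-\delta$. The interval $(0,G(j)]$ consists of $N=M-j+1$ cells of $\zeta$. The cells of $\zeta'$ are shorter, so the larger interval $(0,G'(k)]$ consists of at least $N+1$ of them. Hence $G'(k+1)\ge Nc\rho(1-\delta)$, while $G(j)\le N\rho(1+\delta)$. Using $x=G(j)-G'(k+1)$ and $y\le\zeta'(k)$, we get
$$\zeta'(k)+\frac{xy}{G(j)}\le c\rho(1+\delta)\Big(2-c\,\frac{1-\delta}{1+\delta}\Big).$$
Since $c(2-c)<1$, there is $\delta_0(c)>0$ such that the right side is at most $(1-\delta)\rho$ for $\delta\le\delta_0(c)$. So (7) with $\delta\le\delta_0(c)$ implies (D2).

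Uniform laws satisfy (D1), and they satisfy (7) with $\delta=0$ and $c=(M+1)/(M'+1)$. ∎

*Proof of Theorem 6.2, part 1.* Suppose that $\zeta'_n$ fails to overwhelm $\zeta_n$ for infinitely many $n$. For these $n$, apply Theorem 5.3 with $L=\lceil\sqrt n\rceil$ to obtain $\theta_n$. Interpolate linearly and set $\vartheta_n(x)=\theta_n(nx)/n$.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a nondecreasing 1-Lipschitz map $\vartheta$ with $\vartheta(0)=0$. By (3), the laws of $\vartheta_n(\lfloor nZ'\rfloor/n)$ and $\lfloor nZ\rfloor/n$ are at Lévy distance $O(n^{-1/2})$. Hence $Z$ has the law of $\vartheta(Z')$, and $Q_Z=\vartheta\circ Q_{Z'}$. Since $x-\vartheta(x)$ is nonnegative and nondecreasing, so is $Q_{Z'}-Q_Z$.

*Part 2.* The support of $\zeta_n$ is an interval, and $Q_Z\le Q_{Z'}$ gives $G\le G'$ for the rounded laws. In terms of the densities, the derivative assumption says that
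$$f_Z(Q_Z(v))>f_{Z'}(Q_{Z'}(v))\qquad\text{for all }v\in[0,1].$$
By compactness, the difference is bounded below by a positive constant.

If $I'_k$ meets $I_j$, then for a common $v$ we have $n\zeta_n(j)=f_Z(Q_Z(v))+o(1)$ and $n\zeta'_n(k)=f_{Z'}(Q_{Z'}(v))+o(1)$. The errors are uniform, because the densities are uniformly continuous and the endpoints are integers. So there is $c_1>0$ such that, for large $n$,
$$\zeta_n(j)-\zeta'_n(k)\ge c_1/n\qquad\text{whenever the cells meet.}\tag{8}$$
This gives (D1).

For (D2), put $\rho=f_Z(Q_Z(1))/n$ and $c=f_{Z'}(Q_{Z'}(1))/f_Z(Q_Z(1))<1$. By continuity at the upper endpoints, there is $g_0>0$ such that, for large $n$, (7) holds with $\delta=\delta_0(c)$ whenever $G(j)\le g_0$. This gives (D2) for such $j$. If $G(j)>g_0$, then $xy/G(j)=O(n^{-2})$ uniformly, and (D2) follows from (8). Theorem 6.1 therefore applies for all large $n$. ∎

### A.9 Proof of Proposition 6.3

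On the event $\tau_t=u$, the path $\tau_{0:t}$ is determined by $z_{0:u}$. At time $u$, the agent can thus fill in entry $t$ of its plan under the assumption that no later plan arrives by time $t$. With this change, the proof of Lemma 4.2 shows that policies with plans are equivalent to actuator policies that choose $b_t=\phi_t(X_{0:t},s_{0:\tau_t},\omega)$ at every time with $\tau_t\ge0$.

An emulation therefore no longer needs the condition on refreshes. The initial phase causes no difficulty, because $\Delta'\ge\Delta$ ensures that $\tau_t=-1$ implies $\tau'_t=-1$. If $G\le G'$, draw each $X'_t\ge X_t$ from the quantile coupling. Then (1) gives $\Delta'\ge\Delta$, so $\zeta$ dominates $\zeta'$.

Conversely, the bound for $\zeta$ in the reaction test of Appendix A.3 uses only that $b_t$ depends on no state after time $\tau_t$. This remains true with plans. The rule used for $\zeta'$ can be implemented with constant plans. Hence dominance implies $G\le G'$. ∎
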